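\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{openproblem}{Open Problem}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\CL}{\textsc{CoinLine}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{\noindent\textbf{Proof.}}%
{\hfill\rule{0.5em}{1.5ex}\medskip}

\title{How Fast Can a Cellular Automaton Decide\\ the Bias of a Coin?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $q\in(0,1)$ be rational, and fill the cells of an infinite line with
independent flips of a coin whose bias $p\neq q$ is unknown. For every $a>1$,
we construct a deterministic two-state cellular automaton, depending only on
$q$ and $a$, under which each cell converges almost surely to $1$ if $p>q$ and
to $0$ if $p<q$. The probability that a given cell is wrong at some time after
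$t$ is $O(e^{-\kappa t/\log^a t})$, where
$\kappa=\Omega(\eps^2/\log^{O(1)}(2/\eps))$ and $\eps=|p-q|$. We also prove
that the condition $a>1$ is sharp: no one-dimensional cellular automaton whose
cells must end in the states $0$ and $1$ achieves $a=1$, even if it has extra
states and $p$ is known to be one of two values.
\end{abstract}

\section{Introduction}
Consider a coin that shows $1$ with an unknown probability $p\in(0,1)$ and $0$
otherwise. We are given $q\neq p$, and we want to find out, with error
probability at most $\delta$, whether $p>q$. Let $\eps=|p-q|$.
Da Silveira and Smid~\cite{ss} do this with
$O((\log\log(1/\eps)+\log(1/\delta))/\eps^2)$ expected flips, and ask if
$O(\log(1/\delta)/\eps^2)$ flips are enough. For algorithms that halt, a theorem
of Farrell~\cite{f} gives a negative answer; see also Chen and Li~\cite{cl}. An
algorithm that may revise its answer forever does attain the smaller bound. It
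compares the running frequency with $q$, and errs after time $t$ with probability
$e^{-\Omega(\eps^2t)}$.

This paper asks how much of that speed remains if there is no counter, no clock,
and no memory besides the flips. We write one flip in each cell of $\IZ$ and run
a \emph{cellular automaton}: in each step, all cells apply the same rule to the
states within a fixed distance. Every cell must converge to $1$ if $p>q$, and to
$0$ if $p<q$. At time $t$, a cell depends on $O(t)$ flips, so time plays the
role of the number of flips.

For $q=1/2$, this is the \emph{density classification problem}. Bu\v{s}i\'c,
Fat\`es, Mairesse, and Marcovici~\cite{bfmm} solved it in dimensions two and
higher, and left open whether any two-state rule solves it on the line.
Taati~\cite{t} showed that the rule of G\'acs, Kurdyumov, and Levin~\cite{gkl}
and the modified traffic rule~\cite{kl} succeed almost surely if $p$ is close
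to $0$ or $1$. We know of no published solution for all $p\neq 1/2$.

A natural approach is to let heads and tails cancel on one track, and to display
the survivors on a second track~\cite[Proposition~4]{bfmm}. The display
converges, but the first track is never cleared. To converge in the required
sense, an automaton must erase its evidence without knowing $\eps$, and it must
recover wherever it has erased too early. We determine what this costs. With
$\log$ denoting the logarithm to the base $2$, our results are as follows.
\begin{enumerate}
\item For each rational $q\in(0,1)$ and each $a>1$, there is a two-state
automaton such that, for all $p\neq q$ and $t\geq2$, a given cell is wrong at
some time after $t$ with probability at most
\[ C\exp\left(-\frac{c\,\eps^2}{\log^{C}(2/\eps)}\cdot\frac{t}{\log^a t}\right).\]
This solves the problem of~\cite{bfmm}, in the almost sure form of~\cite{t}. The
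time needed is $\log(1/\delta)/\eps^2$, up to factors that are polylogarithmic
in this quantity.
\item The same automaton removes any $z$ errors from a constant configuration in
$O(z\log^a(2z))$ steps, wherever these errors are placed.
\item If a one-dimensional automaton, with any finite number of states, has
error probability at most $e^{-f(t)}$ for one bias on each side of $q$, with $f$
nondecreasing, then $\sum_t f(t)/t^2<\infty$. Thus, $a=1$ is impossible in the
first result. In particular, time $O(\log(1/\delta))$ is impossible even for a
fixed and known $\eps$.
\end{enumerate}
The radius of the automaton and the constants are enormous.

The automaton organizes the line into growing clusters. Each cluster runs a test
like that of~\cite{ss} on fresh flips, and erases itself once it is confident.
Merging segments that carry computations were used by Hellouin de Menibus and
Sablik~\cite{hs} to realize limit measures. Cluster growth appears in the decoder
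of Bravyi and Haah~\cite{bh}, and random merging in Miller and Reif~\cite{mr}.
Repairing errors scale by scale goes back to G\'acs~\cite{g}. The lower bound is
related to the observation of Kari and Le Gloannec~\cite{kl} that a rule that
erases islands quickly can be fooled by a small minority.

\section{The Automaton}
We may assume that $a\in(1,2]$ is rational. Let $\rho=\min\{q,1-q\}/4$, and let
$K$ be an odd integer that is large in terms of $q$ and $a$. Let $n_0$ be a
tower of $K$ twos, and define
\[ M=2^{K^2},\qquad r=n_0^{10},\qquad
   \tau(n)=2^{-K^3}\big/\left\lceil(1+\lfloor\log n\rfloor)^a\right\rceil .\]
Since $a>1$, we have $\sum_j\tau(2^j)=O(2^{-K^3})$. We also use absolute
constants $R\ll V$, with $V$ even, and a constant $S$ that is fixed in
Section~\ref{secCuts}.

\subsection{Blocks and Clusters}
A \emph{block} is an occurrence of a word $001\,b_11\,b_21\cdots b_j1$ of length
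$K$. Such a word ends in $1$ and contains $00$ only at its start. Hence, blocks
never overlap. The bit $b_1$ is the \emph{sample} of the block. The other bits
encode
\begin{itemize}
\item a \emph{color}, which is $0$, $1$, or grey,
\item either a \emph{pointer} (left or right) or a \emph{head} with its control
state,
\item four bits, called \emph{used}, \emph{dirty}, \emph{counted}, and
\emph{marked}, and a work field.
\end{itemize}
There will be $K^{O(1)}$ combinations, so they fit. Surplus patterns are read as
some fixed combination.

A \emph{gap} is the (possibly empty) interval between two consecutive blocks, or
an infinite interval without blocks. It is \emph{long} if it has at least $K$
cells, and \emph{short} otherwise. Two blocks with a short gap between them
\emph{touch}. A \emph{defect} is a gap cell that is followed or preceded by $K$
gap cells of the opposite value. If there are no defects, then each long gap is
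either constant or has no $K$ equal consecutive cells. Whether it is constant can
then be seen from its first or last $K$ cells.

A \emph{cluster} consists of a head and all blocks whose pointers lead to it. Its
\emph{size} is its number of blocks. Its first and last blocks are its
\emph{ends}, and they \emph{face} the gaps outside. An end of color
$b\in\{0,1\}$ is \emph{safe} if each long gap it faces consists of $b$'s, and it
touches no marked block of another cluster that has a different color.

\subsection{One Step of Automaton \CL}
A step starts with three preparations.
\begin{description}
\item[(P1)] Cell $i$ is set to $b$ if $[i-r,i+r]$ contains a defect and at most
$\rho(2r+1)$ of its cells, samples not counted, differ from $b$. Each block that
now contains a cell that was set is declared used.
\item[(P2)] Wherever a gap cell is followed by $K$ gap cells of the opposite
value, these $K$ cells become a grey, used block with a head in Step~1 of the
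program below. Then the mirror image of this rule is applied.
\item[(P3)] A pointer becomes a head in Step~1 if it does not point to a touching
block, or if that block points back. Marked ends that are not safe are unmarked.
\end{description}
The rest of the step consists of $V$ \emph{ticks}. Each tick does the following.
\begin{description}
\item[(T1)] Each head advances in its program.
\item[(T2)] In even ticks, a marked block is unmarked if it has a neighbor in its
cluster that is unmarked or has another color. (A block whose head is in the
middle of the marking pass of Step~5 ignores its right neighbor.) This produces
\emph{waves} of speed $1/2$.
\item[(T3)] In the last tick, each \emph{erasing} head does the following three
times. If its left neighbor in the cluster is marked and has the same color $b$,
or if there is no such neighbor, it overwrites its own block and the adjacent
short gaps with $b$'s. It then moves to the neighbor or, if there is none,
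disappears.
\item[(T4)] In the last tick, each end that faces a long gap \emph{grows}: the
nearest $K$ cells become a used block that points to this end. The new block has
color $b$ if all these cells were $b$, and is grey otherwise. It is marked only
if it extends a marked left end. Right ends grow first, and left ends grow if
their gap is still long. A cluster with an erasing head does not grow to the
right.
\end{description}

The program of a head is given below. In a \emph{pass}, the head walks to an end
of its cluster, one block per tick, updating the pointers. To \emph{restart}
means to go to Step~1. Outside Step~1, a head restarts when it meets a dirty
block. Unless it is marking or erasing, it unmarks each block it visits.

\medskip
\noindent\fbox{\textbf{One cycle of a head}}
\begin{enumerate}
\item Pass right and then left, resetting the dirty bits.
\item Pass right and then left, resetting the counted bits.
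\item Pass right, setting the counted bits. The completion of this pass is an
\emph{evaluation}. Let $n$ be the number of counted blocks, $m$ the number of
unused ones among them, and $\nu_b$ the number of those whose color is not $b$.
\item Let $k=\lfloor\tau(n)m\rfloor$. If $k\geq1$, read $k+1$ unused samples and
declare them used. Keep one as the \emph{coin} of the cycle, and let $X$ be the
sum of the others. The \emph{test} says $1$ if $X\geq qk+10\sqrt{k\log n}$, and
says $0$ if $X\leq qk-10\sqrt{k\log n}$.
\begin{description}
\item[Rule A:] If $\nu_b+m\leq\tau(n)n$, the \emph{verdict} is $b$.
\item[Rule B:] If Rule~A gives no verdict, $n>n_0$, the test says $b$, and
$\nu_b\leq Mm$, the verdict is $b$.
\end{description}
If there is no verdict, go to Step~6.
\item Pass left, giving all counted blocks the color $b$ and declaring them used.
Then pass right, marking every block. Give up and go to Step~6 at a block whose
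color is not $b$, or at an end that is not safe. (Ends that are about to be marked
in the same tick count as marked for each other.) On marking the right end, stay
there and become \emph{erasing}. A marking or erasing head restarts if its block
is unmarked; so does an erasing head that is not at the right end.
\item Move $S$ blocks per tick. Pass right and then left. Now look at the coin. If
it is $1$, pass right; if it is $0$ or there is none, stay. If the gap on the
chosen side is long, restart. Otherwise, \emph{die}: turn into a dirty, uncounted,
unmarked pointer to the touching block. The cluster becomes a \emph{guest} of its
neighbor, the \emph{host}.
\end{enumerate}
Within a tick, deaths to the right come first, and a head dies to the left only if
it is still at the left end.

Step~4 takes exactly $R$ passes and finishes at the right end. Meanwhile, the work
fields of the counted blocks, initialized in Step~3, run an ordinary cellular
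automaton. It counts and selects blocks with binary counters in $O(n)$ ticks, and
does arithmetic on numbers with $O(\log n)$ bits. (If $n<2^{K^3}$, it only has to
check whether $\nu_b+m=0$. To compare $n$ with $n_0$, it takes $K$ logarithms.)
This needs $K^{O(1)}$ states. Samples are read, and colors are changed, only by
the head.

All these rules are local, so they define a two-state cellular automaton. The ticks
create no unintended blocks and no defects, because each new gap is constant or
part of an old gap. They also keep the pointers valid and the marked ends safe.
Therefore, (P1)--(P3) act only in the first step. We measure time in ticks,
starting after these preparations, and call the blocks at time $0$ \emph{initial}.

The input may contain heads in arbitrary control states. We call a cycle
\emph{improper} if it is beyond Step~1 at time $0$. Such a cycle affects only its
initial cluster and the blocks grown by it. Its duration, including any erasing,
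is at most proportional to the size of that initial cluster. From now on,
``evaluation'' and ``verdict'' refer to proper cycles.

\section{The Analysis of Automaton \CL}
We assume that the correct answer is $1$; the other case is proved by exchanging
the two values. By locality, we may assume that the input has finitely many zeros
whenever we study a bounded part of space and time.

Until the last paragraph of Section~\ref{secErr}, the constants $c$ and $C$, and
those in the $O$-notation, depend only on $q$, $a$, and $K$, and not through $n_0$
or $r$. They and their inverses are bounded by a tower of fixed height in $K$.
Hence, $\log n_0$ is much larger than all of them.

We use the following form of the Chernoff--Hoeffding bound. It follows from the
independent case by splitting the indices modulo $D$ and applying H\"older's
inequality; see Janson~\cite{j}.

\begin{lemma}\label{lemCH}
Let $Z=Z_1+\cdots+Z_n$, where the $Z_i$ take values in $\{0,1\}$, and any of them
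whose indices are pairwise at least $D$ apart are mutually independent. Then, for
$y>0$,
\[ \Pr(|Z-\IE Z|\geq y)\leq 2e^{-2y^2/(Dn)} \quad\mbox{and}\quad
   \Pr(Z\geq y)\leq e^{-(y-2\IE Z)/D}.\]
\end{lemma}

\subsection{The Sizes of the Clusters}
This subsection and the next one hold for every input.

\begin{lemma}\label{lemSize}
There is an absolute constant $A$ such that, at any time $t$, each cluster whose
head is not erasing has size at least $t/A$.
\end{lemma}
\begin{proof}
Let $\gamma=1/(1000V)$, $B\gg V$, and $A\gg B/\gamma$. Suppose that $t$ is the
first time at which the claim fails, for a cluster of size $n<t/A$. Let
$I=[t-Bn,t]$. At the earlier times in $I$, each cluster whose head is not erasing
has size more than $(1-\gamma)n$.

We trace our cluster backwards through $I$. Suppose we reach the end of an erasing
phase. If no guest stopped this phase, then it belongs to an improper cycle. Since
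waves are much faster than erasing, the cluster then kept a constant fraction of
its blocks, and the phase ended by time $O(Rn)$, which is before $I$. Thus, a
guest stopped the phase. For the same reason, this guest arrived only $O(n)$ ticks
earlier. We continue the trace with the guest, and call this a \emph{switch}.

Read forwards, the traced set never loses a block. Hence, after the first $O(n)$
ticks of $I$, it gains fewer than $\gamma n$ blocks. In particular, it receives no
guests. Also, the phase in each switch removes a block, since otherwise the host
would contribute more than $n/2$ blocks.

As no guests arrive, the traced head completes Step~6 within $O(Rn)$ ticks of the
middle of $I$. It then restarts at a long gap, or it dies in a switch. An end that
faces a long gap has grown in the latest application of (T4), and the host in a
switch contributes at least one block. Thus, $\gamma n>1$.

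We claim that an erasing phase that meets $I$ and removes a block lasts at least
$n/32$ ticks. This is clear if it began before time $t/4$. Otherwise, its marking
pass either took $t/8$ ticks or began after time $t/8$. In both cases, the pass
covered at least $n/8$ blocks, so any wave is about $n/16$ blocks behind, or more,
when the phase begins. No guest can arrive from the right once the gap has opened.
This proves the claim.

The gap to the right of an erasing head gains at least $2K$ cells in each full
step of the phase, and any gap loses at most $2K$ cells per step. By the claim, an
end that starts to face a long gap during $I$ grows more than $\gamma n$ times in
the next $n$ ticks. An end that has faced a long gap for $n$ ticks has also grown
more than $\gamma n$ times. But after the restart or the switch found above, an
end of the traced cluster faces a long gap. This is a contradiction.
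\end{proof}

Consider an evaluation of $n$ blocks at time $t$. By applying Lemma~\ref{lemSize}
at the start of Step~3, we get
\begin{equation}\label{eqN}
 t/(A+1)\leq n\leq t .
\end{equation}
Steps 3--6 of this cycle, including any erasing, take place at times $\Theta(t)$
and involve $O(n)$ blocks other than guests. During the $t/(A+1)$ ticks after the
evaluation, the counted blocks keep their colors and no other evaluation covers
one of their cells, because the head must first complete Step~4 or a new Step~3.
Hence, for each interval $J$, the evaluations at times in $[t,2t]$ that meet $J$
satisfy
\begin{equation}\label{eqCover}
 \sum n=O(|J|+t),
\end{equation}
with an absolute constant.

\subsection{The Time to Remove Finitely Many Errors}

\begin{lemma}\label{lemErase}
An input with $z\geq1$ zeros becomes the all-one configuration within
$O(z\log^a(2z))$ ticks.
\end{lemma}
\begin{proof}
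Let $\Phi(t)$ be the number of blocks whose color is not $1$, plus $1/K$ times the
number of cells in gaps that contain a zero. Rule (P1) writes a zero only in the
middle of a window that is at least half zeros, so it leaves $O(z)$ zeros. Hence,
there are $O(z)$ initial blocks and heads, and $\Phi(0)=O(z)$.

\smallskip
\emph{We first show that $\Phi(t)=O(z)$ for all $t$.} Growth does not increase
$\Phi$. There are four possible sources of increase.
\begin{itemize}
\item A short gap is overwritten with zeros, which adds at most $1$. Each nonempty
short gap is initial or is the remainder of a long gap, and each erasing phase
creates at most one long gap. Each phase is improper, removes a head, or is
stopped by a guest. So there are $O(z)$ such gaps in total.
\item Improper cycles add $O(z)$ in total.
\item A verdict by Rule~B adds at most $Mm$ and uses up $m$ initial samples. The
total is $O(z)$.
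\item A verdict $0$ by Rule~A adds at most $\tau(n)n$.
\end{itemize}
Let $\Psi(t)$ be $\Phi(0)$, plus all increases of the first three kinds, plus the
increases of the fourth kind due to evaluations up to time $t$. Then
$\Phi\leq\Psi$. Let $t'=(1+1/(2A+2))t$. The evaluations in $[t,t']$ are disjoint,
and their colors are unchanged at time $t'$. In those of the fourth kind, at least
half of the blocks have color $0$, so their sizes add up to at most $2\Psi(t')$.
Thus,
\[ \Psi(t')\leq\Psi(t)+2\,\tau\left(\lceil t/(A+1)\rceil\right)\Psi(t').\]
Since $\sum_j\tau(2^j)$ is small, $\Psi$ stays $O(z)$. The same count shows that
the evaluations in $[t,2t]$ with verdict $0$, by either rule, have total size
$O(z)$.

\smallskip
\emph{Next, we bound the cycles that fail in spite of a correct verdict.} Call a
cycle \emph{blocked} if it has verdict $1$ and reaches Step~6. Let its evaluation
be in $[t,2t]$, with $t$ larger than a constant. At some time $\Theta(t)$, its
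cluster faces a long gap that contains a zero, or touches a block of color $0$ that
is marked or about to be marked. A long gap shrinks in every step, unless an erasing
head enlarges it. Marks that are not maintained by a head are removed by a wave.
Therefore, one of the following lies within distance $O(t)$:
\begin{itemize}
\item a gap that, at time $t/C$, has $\Omega(t)$ cells and contains a zero,
\item an evaluation with verdict $0$ at a time $\Theta(t)$,
\item an initial cluster of size $\Omega(t)$.
\end{itemize}
Each of these objects has length $\Omega(t)$, and their total length is $O(z)$. By
(\ref{eqCover}), the evaluations in $[t,2t]$ of blocked cycles have total size
$O(z)$; for bounded $t$, this is trivial. Moreover, there are none if $t>Cz$.

\smallskip
\emph{Now we bound the size of a cluster at time $t$.} The blocks that were counted
in the last evaluation of its head, or were grown under this head, number $O(t)$.
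Initial blocks and blocks grown in improper cycles number $O(z)$. Every other block
was counted in, or grown after the start of, the last counting pass of a dead head
whose blocks have not been evaluated since. These last evaluations are disjoint,
and one of size $n$ accounts for $O(n)$ blocks.

Those of blocked cycles have total size $O(z\log(2t))$. Each of the others has no
verdict or verdict $0$. So it still has more than $\tau(n)n/2$ blocks that are
initial or not of color $1$. Hence, the size of the cluster is
$O(t+z\log^a(2t))$.

\smallskip
Finally, let $T=Cz\log^a(2z)$. By (\ref{eqN}), each evaluation after time $T$
satisfies $\tau(n)n\geq\nu_1+m$. It has verdict $1$ and is not blocked. Thus, no head
dies after time $O(T)$. At that time, all clusters have size $O(T)$, and they
disappear within $O(T)$ further ticks. What remains is one gap without defects,
and it consists of ones.
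\end{proof}

\subsection{The Supply of Samples}
We now turn to random inputs. Let
\[ s=\max\{n_0,\lceil\eps^{-2}\rceil\},\qquad t_*=s\log^9s,\qquad
   \eta=(\rho/2)^K/2 .\]
In this subsection and the next one, we assume that
\begin{equation}\label{eqAss}
 q<p\leq1-\rho/2,\quad\mbox{and either $s>n_0$ or (P1) is switched off.}
\end{equation}
If $s>n_0$, then $p$ is very close to $q$, and (P1) sets a given cell with
probability at most $e^{-cr}$. We will study windows of length $u^{O(1)}$. If
$\sqrt u\leq r$, then (P1) does nothing in such a window, except with negligible
probability. If $\sqrt u>r$, it adds only $O(\sqrt u)$ to the range of dependence.

Changing a sample does not change the positions of the blocks, and (P1) ignores
samples. Therefore, given everything else at time $0$, the unused samples are
independent flips of the coin. A sample has no influence before it is read, and it
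is read at most once. Thus, each test is made with fresh flips.

Let $W$ be a large constant. A \emph{seed} is a fixed pattern at the origin that
consists of two adjacent clusters of $W$ unused blocks each, with their heads in
Step~1. Its samples are not specified. Lemmas~\ref{lemSupply}--\ref{lemCut} hold
both with and without conditioning on the seed.

\begin{lemma}\label{lemSupply}
Let $W\leq u\leq s$. With probability at least $1-1/u$, the following hold in
$[-u^3,u^3]$. All improper cycles are over by time $u^{0.8}$. At each time
$t\in[u^{0.8},u]$, each interval $J$ with $|J|\geq t/\log t$ contains at least
$\eta|J|/4$ unused samples.
\end{lemma}
\begin{proof}
An alternating word of length $3K$ produces a long gap. By Lemma~\ref{lemCH}, each
interval of length $u^{0.7}$ outside the seed contains one, except with negligible
probability. This gives the first claim.

The samples of initial clusters whose heads are in Step~1 can be used only by proper
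cycles. Their expected number in $J$ is at least $\eta|J|$. An evaluation without a
verdict by Rule~B uses at most $3\tau(n)n$ samples. By (\ref{eqN}) and
(\ref{eqCover}), the number of samples in $J$ used in this way up to time $t$ is
\[ O\left(2^{-K^3}\left(|J|+t/\log^at\right)\right)\leq\eta|J|/20 ,\]
since the constant does not depend on $K$.

Rule~B can apply up to time $s$ only if $s>n_0$. In that case,
$k\leq s\leq2\eps^{-2}$, so $\eps k\leq2\sqrt k$. By Lemma~\ref{lemCH}, the test
then says $0$ or $1$ with conditional probability at most $n^{-100}$. By
(\ref{eqCover}), the expected number of unused samples in $J$ at time $\sqrt u$ is
therefore at least $\eta|J|/2$.

Lemma~\ref{lemCH}, with $D=O(\sqrt u)$, shows that this number is at least
$\eta|J|/3$ for all $J$, except with negligible probability. By the union bound,
with probability $1-O(u^{-2})$, no evaluation at a time in $[\sqrt u/C,u]$ has a
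verdict by Rule~B. The losses after time $\sqrt u$ are then at most $\eta|J|/20$.
\end{proof}

\begin{lemma}\label{lemLate}
With probability at least $1-2/s$, the following hold in $[-s^3/2,s^3/2]$ at all
times in $[s,s^2]$. Each long gap consists of ones. Each cycle that reaches Step~6
has a coin. No head is in Step~6 after time $t_*$.
\end{lemma}
\begin{proof}
Assume the conclusion of Lemma~\ref{lemSupply} for $u=s$. Assume also that, in
$[-s^3,s^3]$ and at times in $[s/C,s^2]$, no test says $0$, and each test with
$k\geq s\log^2s$ says $1$. By Lemma~\ref{lemCH}, the second assumption fails with
probability less than $1/s$. At time $t$, we disregard $O(t)$ cells at both
boundaries of the window.

Carrying out a verdict at a time $\Theta(s)$ leaves $\Omega(s)$ cells without an
unused sample. So this does not happen up to time $s$. Also, the gaps at these times
have $O(s/\log s)$ cells. Hence, for a large constant $C$, there are no marks and no
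long gaps during $[s/C,s]$. Call the clusters at time $s/C$ \emph{pieces}. Each has
size $\Omega(s)$. So, at time $s$, at least a fraction $\eta/4$ of its blocks are
unused.

Consider, in order of time, the evaluations whose cycles are not over by time $s$. We
show by induction that each satisfies $\nu_1\leq Mm$ and does not have verdict $0$.
Up to the current evaluation, all new gaps and all new blocks have color $1$. Thus,
the counted blocks that are not of color $1$ lie in pieces that have not been
recolored, and these pieces are counted entirely.

Give each sample that is unused at time $s$ the weight $1$. When a cycle reads
samples, multiply all weights in its counted set by $1-2\tau(n)$. When it carries
out a verdict, set them to $0$. Reading uses at most $2\tau(n)m$ samples. Moreover, a
counted set that meets an earlier one contains all that is left of it. Hence, $m$ is
at least the total weight of the counted set. Each nonzero weight is at least $1/2$,
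because a block is evaluated $O(1)$ times while the time doubles. It follows that
\[ \nu_1\leq8m/\eta\leq Mm .\]
A verdict $0$ by Rule~A would give $n\leq\nu_0+\nu_1\leq(1+M)\tau(n)n<n$. A verdict
$0$ by Rule~B is excluded by assumption. This completes the induction and proves the
first claim.

Since all long gaps and all marks have color $1$, no cycle is blocked. So a cycle
that reaches Step~6 has no verdict, and therefore $m>\tau(n)n/(1+M)$. This gives
$k\geq1$. If $n\geq s\log^7s$, it gives $k\geq s\log^2s$, and then Rule~B would have
applied. By (\ref{eqN}), the last claim follows.
\end{proof}

\subsection{The Distance Between Cuts}\label{secCuts}
It remains to exclude that the clusters become so large that their cycles take much
longer than $t_*$. A \emph{cut} is a boundary between two cells that is not inside the
span of any cluster. The coins ensure that cuts persist.

\begin{lemma}\label{lemCut}
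Let $W\leq u\leq t_*$. With probability $1-O(1/u)$, for each cut $x$ at time $u$ with
$|x|\leq u^2/4$, there is a cut within distance $u\log^{11}u$ of $x$ at time $2u$.
\end{lemma}
\begin{proof}
We work in $[-u^2,u^2]$. By Lemmas~\ref{lemSupply} and~\ref{lemLate}, we may assume
that, during $[u^{0.9},2u]$, all cycles are proper and those in Step~6 have coins.
Let $N=\log^2u$ and $v_i=(1+\beta)^iu^{0.9}$. We take $\beta$ small in terms of $q$,
and then $S$ large. Then the following hold within $[v_i,v_{i+3}]$.
\begin{enumerate}
\item[(a)] A head that restarts or meets a dirty block does not reach Step~6
afterwards, by (\ref{eqN}).
\item[(b)] Step~6 takes fewer than $\beta v_i$ ticks.
\item[(c)] The gap left by a disappearing cluster stays long, since it has
$\Omega(v_i)$ cells.
\end{enumerate}
Consider a cluster at a time in $[v_i,v_{i+3}]$, and the heads that have died into
it, directly or indirectly, since time $v_i$. By (c), they and the surviving head
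are consecutive among the heads alive at time $v_i$. Each of them died towards the
survivor. Indeed, take the nearest one that died away from it. To connect its blocks
to the survivor, some head had to cross its dirty block and then die, contrary
to~(a).

Call a head \emph{ready} at time $v_i$ if it is alive and not in Step~6. Assign to it
the first coin that it looks at in $[v_i,v_{i+3})$, or an independent dummy flip if
there is none. A coin has no influence before it is looked at. Thus, given the
history up to time $v_i$, with the coins not yet looked at kept hidden, the assigned
coins are independent. Each points in a given direction with probability at most
$1-\rho/2$.

Hence, we may assume that no $N$ consecutive ready heads have equal coins. By (a) and
(b), a head that dies in $[v_{i+1},v_{i+2}]$ was ready at time $v_i$. We obtain:
\begin{enumerate}
\item[(d)] During $[v_i,v_{i+1}]$, where $i\geq1$, fewer than $N$ heads die into a
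cluster from either side.
\end{enumerate}

\smallskip
Let $\Lambda=u\log^8u$. \emph{We claim that, if a head dies in $[-u^2/2,u^2/2]$ during
$[u,2u]$, then its cluster spans fewer than $\Lambda$ cells.} This needs proof,
because the cluster may contain guests that arrived during Step~6.

Suppose that a head $g$ violates the claim, and that it dies to the left. Let $J$
consist of the first $\Lambda$ cells of its cluster. Call an earlier cluster
\emph{big} if it spans more than $Cu$ cells of $J$. For large $C$, a big cluster
keeps more than $2u$ blocks in $J$, even if its head is erasing. So it cannot be
evaluated by time $2u$, and it ends up in the cluster of $g$. Therefore, each of its
successive heads is already in Step~6 when it receives these blocks, and dies without
meeting them. All these heads die to the left.

Let a cluster be big at time $v_i$, and let $g$ be alive at time $v_{i+1}$. The head
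that owns this cluster at time $v_{i+1}$ is in Step~6. Hence, it was ready at time
$v_i$, and it dies to the left by time $v_{i+2}$. The heads between it and the big
cluster have died towards it. Thus:
\begin{enumerate}
\item[(e)] The nearest ready head to the left of the big cluster has a coin that
points left.
\end{enumerate}
This has two consequences, outside an event of probability $O(1/u)$.

First, no cluster is big at time $v_1$. Otherwise, for some cell, the nearest ready
head to its left would point left for $\Omega((\log u)/\beta)$ values of $i$ that are
three apart. For small $\beta$, this has probability at most $u^{-5}$ for each cell.

Second, there are $O(N^2)$ big clusters at each time $v_i$ before $g$ dies. Indeed,
for fixed $J$ and $i$, the heads in (e) are determined by the history. By the union
bound, there are fewer than $N$ of them. Big clusters that share such a head have
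merged by time $v_{i+1}$, so there are $O(N)$ of them by (d). For the last $i$ before
$g$ dies, (d) gives the bound directly.

By (d), the number of cells of $J$ in big clusters increases by $O(N^3u)$ from $v_i$
to $v_{i+1}$. There are $O(\log u)$ values of $i$. Hence, $\Lambda=O(u\log^7u)$. This
is false for large $W$, and the claim follows.

\smallskip
Now let $x$ be a cut at time $u$. Take the last time in $[u,2u]$ at which $x$ is a
cut or lies in a cluster that spans fewer than $\Lambda$ cells. If this time is $2u$,
we are done. Otherwise, consider the cluster that covers $x$ in the next tick, and
its end on the side of $x$ away from its head. By the claim, this cluster cannot die
at that end as long as the end is near $x$. So the end moves away from $x$ only by
growth and by the arrival of guests, each spanning fewer than $\Lambda$ cells. By
(d), it stays within distance $O(N\Lambda)\leq u\log^{11}u$ of $x$.
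\end{proof}

\subsection{The Error Probability}\label{secErr}
We now drop assumption (\ref{eqAss}). Let $e(t)$ be the probability that cell $0$
holds a zero at time $t$. All times are rounded to whole steps.

\begin{lemma}\label{lemBase}
For each $p>q$, there is a time $t_1\leq s\log^{24}s$ such that $e(t_1)=O(1/s)$.
\end{lemma}
\begin{proof}
First assume (\ref{eqAss}). The seed occurs with probability at least $c$. Neither of
its heads can die before time $W$, so there is a cut at the origin at time $W$. Apply
Lemma~\ref{lemCut} with $u=W,2W,4W,\ldots$, until a time $t\in[t_*,2t_*)$ is reached.
The failure probabilities add up to less than $1/2$. Thus, without conditioning,
there is a cut within distance $O(s\log^{20}s)$ of the origin at time $t$, with
probability at least $c/2$.

Being a cut is a local property. Hence, translates of this event that are
$Cs\log^{20}s$ apart are independent. It follows that, with probability at least
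$1-1/s$, each interval of length $s\log^{23}s$ in $[-s^2,s^2]$ contains a cut at time
$t$. By Lemma~\ref{lemLate}, no head dies afterwards. So all clusters near the origin
disappear within $O(s\log^{23}s)$ ticks, and leave ones behind.

Next, let $s=n_0$ and $p\leq1-\rho/2$, with (P1) switched on. Let $Y$ be the number of
zeros in $[-r,r]$ that are not samples. Cut this window into segments of length
$2K+1$. With high probability, $\Omega(r)$ of them have the form $1^Kb1^K$. Their
middle cells lie in no block, and are independent flips given all other cells. Hence,
$Y$ is within $n_0^2$ of $\rho(2r+1)$ with probability $O(n_0^2/\sqrt r)=O(1/s)$.
Otherwise, apart from an event of probability $e^{-cr}$, (P1) either sets no cell of
$[-n_0^2,n_0^2]$ or sets all of them to $1$. In the first case, the argument above
applies. In the second case, the origin still holds a one at time $t_1$.

Finally, let $p>1-\rho/2$, so that $s=n_0$. Apart from an event of probability
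$e^{-cr}$, a zero survives (P1) only if its window has no defect. The word
$1^{2K}01^{2K}$ contains a defect. So a given cell is a zero without a defect in its
window with probability at most $(1-p)e^{-c(1-p)r}=O(1/r)$. We can take $t_1$ to be one
step.
\end{proof}

We now amplify this bound. The configuration at any time $t'$ is itself a valid input,
and Lemma~\ref{lemCH} applies to its cells with $D=Ct'+4r$. Let $T\geq D$. During the
next $4T$ ticks, the origin depends only on a window of length $O(T)$. By
Lemma~\ref{lemErase}, it holds a one throughout $[t'+T,t'+4T]$, unless this window has
at least $cT/\log^aT$ zeros at time $t'$. Thus, there is a constant $c_0>0$ such that,
if $e(t')\log^aT\leq c_0$, then
\begin{equation}\label{eqAmp}
 \Pr\left(\mbox{cell $0$ holds a zero at some time in }[t'+T,t'+4T]\right)
 \leq\exp\left(-\frac{cT}{D\log^aT}\right).
\end{equation}

Let $D_1=Cs\log^{24}s+4r$ and $D_2=D_1\log^6D_1$. Note that $D_2\leq s^{11}$. We claim
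that
\[ e(t)\leq\exp\left(-(t/D_1)^{1/3}\right)\quad\mbox{for all }t\geq D_2 .\]
For $t\leq\exp(s^{1/3})$, this follows from (\ref{eqAmp}) with $t'=t_1$. For larger
$t$, it follows by induction, from (\ref{eqAmp}) with $t'=\sqrt t$.

For a given $T$, we may therefore take $t'=D_2(\log\log T)^3$ in (\ref{eqAmp}), provided
that $T\geq Ct'$. The resulting exponent is
\[ \Omega\left(\frac{T}{D_2\,(\log\log T)^3\log^aT}\right).\]
From here on, we let the constants depend on $n_0$ and $r$. Then
$D_2=O(\eps^{-2}\log^{30}(2/\eps))$. We absorb the factor $(\log\log T)^3$ by building
the automaton for a slightly smaller value of $a$, and we sum over $T,2T,4T,\ldots$. If
$T<Ct'$, the exponent is bounded and the bound below is trivial. Together with
Lemma~\ref{lemErase}, this proves our first theorem.

\begin{theorem}\label{thmUpper}
Let $q\in(0,1)$ be rational and let $a>1$. There are a deterministic cellular automaton
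on $\{0,1\}^{\IZ}$ and constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item Let the input consist of independent flips with bias $p\in(0,1)$, where
$\eps=|p-q|>0$. Let $b=1$ if $p>q$, and $b=0$ if $p<q$. For each $t\geq2$, the
probability that a given cell differs from $b$ in some step after the $t$-th is at most
\[ C\exp\left(-\frac{c\,\eps^2}{\log^{30}(2/\eps)}\cdot\frac{t}{\log^at}\right).\]
In particular, almost surely, every cell converges to $b$.
\item An input that differs from a constant configuration in $z\geq1$ cells reaches that
configuration within $Cz\log^a(2z)$ steps.
\end{enumerate}
\end{theorem}

\section{The Lower Bound}
Let $G$ be a cellular automaton on $\IZ$ of radius $h\geq1$, whose finite state set
contains $0$ and $1$. Let $p_0,p_1\in(0,1)$, and let $\Pr_b$ refer to an input of
independent flips with bias $p_b$. Let $f\geq0$ be a nondecreasing function such that
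\begin{equation}\label{eqF}
 \Pr\nolimits_b\left(G^t(x)_0\neq b\right)\leq e^{-f(t)}
 \quad\mbox{for $b=0,1$ and all large $t$.}
\end{equation}
The idea is that such an automaton must forget, on each scale $t$, about $f(t)$ units
of information per $t$ cells. The input has only $O(1)$ units per cell to lose.

Let $H\geq32h$ be a power of two, and let $t_k=\lfloor2^k/H\rfloor$. Call two binary
words of length $2^k$ \emph{equivalent} if replacing one by the other, in any binary
input, does not change the configuration at time $t_k$. If such a word is cut into parts
whose lengths are powers of two, then the classes of the parts determine the class of the
word.

Let $I_b(k)$ be the Kullback--Leibler divergence of the law of the class under $\Pr_b$
from its law under $\Pr_{1-b}$, and let $I=I_0+I_1$. By the data processing inequality,
\[ d_k=2I(k)-I(k+1)\geq0 .\]
The sum $\sum_kd_k2^{-k}$ telescopes, and is at most $2I(0)<\infty$. We will also use the
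following consequence of data processing: the divergence of $P$ from $Q$ is at least
\begin{equation}\label{eqKL}
 P(E)\ln(1/Q(E))-\ln2
\end{equation}
for every event $E$.

Let $k$ be large, let $F=f(t_{k-3})$, and assume that $F\geq10k$. The class of a word of
length $2^{k-3}$ determines the state of its middle cell at time $t_{k-3}$. By
(\ref{eqF}) and (\ref{eqKL}), we have $I(k-3)\geq F/2$. Let $j$ be the smallest index with
$I(j)\geq F/20$. Then $1\leq j\leq k-3$ and $I(j)\leq F/10$.

Cut a word of length $2^k$, from left to right, into its first half, a \emph{middle part}
of length $2^j$, and parts of lengths $2^j,2^{j+1},\ldots,2^{k-2}$. Let $Y$ be the class of
the middle part, and let $Z$ be the list of the other classes. Fix $b$, and define the
event
\[ E=\mbox{``at time $t_k$, all cells within distance $ht_k$ of the middle part are in
state $b$''.}\]
This event depends only on the word, and it is determined by $(Z,Y)$. Under $\Pr_b$, it
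fails with probability at most $2^ke^{-F}$.

Two words that satisfy $E$ and differ only in their middle parts are equivalent. Indeed,
at time $t_k$, the nearby cells are in state $b$ for both, and the other cells do not
depend on the middle part. Let $Y'$ be a special symbol if $E$ occurs, and $Y'=Y$
otherwise. Then $(Z,Y')$ determines the class of the word. By the chain rule,
\[ I_b(k)\leq\sum_{i=j}^{k-1}I_b(i)+\IE_b\left(\Delta(Z)\right),\]
where $\Delta(z)$ is the divergence between the two conditional laws of $Y'$ given $Z=z$.

Let $e_z$ and $e'_z$ be the conditional probabilities that $E$ fails, under $\Pr_b$ and
$\Pr_{1-b}$, respectively. All likelihood ratios of middle parts are $e^{O(2^k)}$. Thus,
\[ \Delta(z)=O(2^k)\quad\mbox{and}\quad
   \Delta(z)\leq\ln\frac{1}{1-e'_z}+O(2^ke_z).\]
If $e_z\leq e^{-F/2}$, then (\ref{eqKL}) gives
\[ e'_z\cdot F/2\leq I_{1-b}(j)+\ln2\leq F/10+\ln2 .\]
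Hence, $e'_z\leq1/2$ and $\Delta(z)\leq1$. By Markov's inequality, the remaining values of
$z$ have total probability at most $2^ke^{-F/2}$. So they contribute
$O(4^ke^{-5k})\leq1$ to the expectation.

By adding the bounds for $b=0$ and $b=1$, we get $I(k)\leq\sum_{i=j}^{k-1}I(i)+4$.
Therefore,
\[ \sum_{i=j}^{k-1}d_i=I(j)+\sum_{i=j}^{k-1}I(i)-I(k)\geq F/20-4 .\]
Thus, for all large $k$, whether or not $F\geq10k$,
\[ f(t_{k-3})\leq10k+80+20\sum_{i<k}d_i .\]
Multiply by $2^{-k}$ and sum over $k$. Since
$\sum_k2^{-k}\sum_{i<k}d_i=\sum_id_i2^{-i}$ is finite, so is $\sum_kf(2^k)/2^k$. As $f$ is
nondecreasing, we obtain our second theorem.

\begin{theorem}\label{thmLower}
Let $G$ be a one-dimensional cellular automaton with any finite state set containing $0$
and $1$. If (\ref{eqF}) holds for some $p_0,p_1\in(0,1)$ and some nondecreasing $f\geq0$,
then
\[ \sum_{t=1}^{\infty}\frac{f(t)}{t^2}<\infty .\]
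Consequently, for rational $q\in(0,1)$, an automaton that has error probability
$e^{-\Omega(t/\log^at)}$ for each fixed $p\neq q$ exists if and only if $a>1$.
\end{theorem}

\begin{openproblem}
Theorems~\ref{thmUpper} and~\ref{thmLower} determine the power of $\log t$, but leave a
polylogarithmic gap in the dependence on $\eps$. Is there an automaton for which the bound
of Theorem~\ref{thmUpper} holds without the factor $\log^{30}(2/\eps)$?
\end{openproblem}

\begin{thebibliography}{99}

\bibitem{bh}
S.~Bravyi and J.~Haah.
Quantum self-correction in the 3D cubic code model.
\emph{Physical Review Letters}, 111:200501, 2013.

\bibitem{bfmm}
A.~Bu\v{s}i\'c, N.~Fat\`es, J.~Mairesse, and I.~Marcovici.
Density classification on infinite lattices and trees.
\emph{Electronic Journal of Probability}, 18(51):1--22, 2013.
Numbering as in arXiv:1111.4582.

\bibitem{cl}
L.~Chen and J.~Li.
On the optimal sample complexity for best arm identification.
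arXiv:1511.03774, 2015.

\bibitem{f}
R.~H. Farrell.
Asymptotic behavior of expected sample size in certain one sided tests.
\emph{Annals of Mathematical Statistics}, 35:36--72, 1964.

\bibitem{g}
P.~G\'acs.
Reliable computation with cellular automata.
\emph{Journal of Computer and System Sciences}, 32:15--78, 1986.

\bibitem{gkl}
P.~G\'acs, G.~L. Kurdyumov, and L.~A. Levin.
One-dimensional uniform arrays that wash out finite islands.
\emph{Problems of Information Transmission}, 14:223--226, 1978.

\bibitem{hs}
B.~Hellouin de Menibus and M.~Sablik.
Characterization of sets of limit measures of a cellular automaton iterated on a
random configuration.
\emph{Ergodic Theory and Dynamical Systems}, 38:601--650, 2018.

\bibitem{j}
S.~Janson.
Large deviations for sums of partly dependent random variables.
\emph{Random Structures \& Algorithms}, 24:234--248, 2004.

\bibitem{kl}
J.~Kari and B.~Le Gloannec.
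Modified traffic cellular automaton for the density classification task.
\emph{Fundamenta Informaticae}, 116, 2012.

\bibitem{mr}
G.~L. Miller and J.~H. Reif.
Parallel tree contraction and its application.
In \emph{Proceedings of the 26th Symposium on Foundations of Computer Science},
pages 478--489, 1985.

\bibitem{ss}
L.~F. Schultz Xavier da Silveira and M.~Smid.
An instance-based algorithm for deciding the bias of a coin.
arXiv:2011.05502, 2020.

\bibitem{t}
S.~Taati.
Restricted density classification in one dimension.
arXiv:1502.06471, 2015.

\end{thebibliography}

\end{document}
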